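# Attaining a Given Expected Utility in a Bi-Objective Influence Diagram Is $\mathrm{NP}^{\mathrm{PP}}$-Complete at Width Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

For influence diagrams with partially ordered utilities, the variable elimination algorithm of Wilson and Marinescu finds the maximal expected utilities up to a convex equivalence. We determine the cost of dropping this equivalence at width zero, where every probability and utility function involves at most one variable. Policies are deterministic with no forgetting, and numbers are written in binary. With two objectives, deciding whether a given vector is the expected utility of some policy is $\mathrm{NP}^{\mathrm{PP}}$-complete. The lower bound comes from an elementary problem: it is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether $n$ independent coins with given rational biases have an event of probability exactly $1/2$. This holds even if all biases are within any fixed $\varepsilon>0$ of $1/2$. We also show that deciding Pareto maximality is complete for differences of $\mathrm{NP}^{\mathrm{PP}}$ languages, and that the maximal set has no polynomial-size representation with a polynomial-time membership test unless $\mathrm{NP}^{\mathrm{PP}}\subseteq \mathrm{P/poly}$.

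*Keywords:* Influence diagrams, variable elimination, partially ordered utility, computational complexity, biased coins

## 1. Introduction

When utilities are only partially ordered, an influence diagram can have many maximal values of expected utility. Wilson and Marinescu [1] handle this by eliminating variables over *sets* of utility values. One axiom needed for variable elimination, their distributive law

$$(q_1+q_2)\times A=(q_1\times A)+(q_2\times A), \tag{$*4$}$$

fails for sets. It holds for convex sets, so their main result [1, Theorem 4 and Corollary 1] is stated up to an equivalence $\equiv$. Two sets are equivalent if every point in the convex closure of either is dominated by a point in the convex closure of the other.

Can this result be improved from equivalence to equality? The exact maximal set can be exponentially large, so we cannot expect to list it. We might still hope for a compact description, or for a test of whether one given value belongs to it, whenever the functions generated by variable elimination have small scopes.

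We show that, under standard complexity assumptions, neither is possible even when all these scopes are empty. Our main examples have a single binary decision, taken after observing independent coins that have no effect on utility. Variable elimination returns a two-element set at once. The whole difference between this set and the exact answer is due to the failure of $(*4)$.

### 1.1. Contributions

Throughout, policies are deterministic and may use all past observations, and inputs are rational numbers in binary. Informational arcs do not count towards width. The results are as follows.

- Deciding whether independent biased coins have an event of probability exactly $1/2$ is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for nearly fair coins (Theorem 1 and Corollary 1). The same holds for testing maximality in the single-decision diagrams above, for any two incomparable utilities in an ordered real vector space.
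- At width zero, with two objectives and the Pareto order, attaining or dominating a given vector is $\mathrm{NP}^{\mathrm{PP}}$-complete. Maximality is complete for differences of $\mathrm{NP}^{\mathrm{PP}}$ languages (Theorem 3). The upper bounds extend to any number of objectives and any fixed width, provided decisions do not affect chance variables and no utility function involves two decisions.
- Unlimited preprocessing cannot produce a polynomial-size representation of the maximal set with a polynomial-time membership test, unless $\mathrm{NP}^{\mathrm{PP}}\subseteq\mathrm{P/poly}$ (Corollary 2).

The best earlier lower bound we know at width zero is NP-hardness (see Section 7). The class $\mathrm{NP}^{\mathrm{PP}}$ contains the polynomial hierarchy [2], and it is the complexity of MAP inference in Bayesian networks of *unrestricted* width [3].

The main construction is Proposition 1. It gives nearly fair coins for which, in the middle third of $[0,1]$, the only obstacle to attaining a probability of the right denominator is a congruence that we prescribe.

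### 1.2. Outline of the Article

Section 2 gives definitions and the running example. Section 3 encodes an arbitrary $\mathrm{NP}^{\mathrm{PP}}$ language in a congruence, and Section 4 realizes the congruence with coins. Section 5 shows that small policies suffice, and Section 6 draws the conclusions for influence diagrams. Section 7 discusses related work and Section 8 concludes. One auxiliary proof is in the Appendix.

## 2. Preliminaries

### 2.1. Some Notation

We use influence diagrams as defined in [1, Section 5]. There are chance variables and a sequence of decision variables, all with explicitly listed finite domains. Each chance variable has a rational conditional probability table. The utility is a sum of tabulated functions with values in $\mathbb Q^d$, ordered coordinatewise by $\succeq$ unless we say otherwise.

Each decision observes some of the chance variables and all earlier decisions, and nothing is forgotten. A *policy* $\pi$ chooses each decision as a deterministic function of what it observes. Its expected utility is $EU_\pi$.

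A diagram comes with a legal elimination sequence. Join two variables if they occur together in the scope of a probability or utility function. The *width* is the induced width of this graph along the sequence. It bounds the scope of every function generated by variable elimination. Unlike in the coarser bound of [1, Section 6.4], arcs into decisions are not counted, since the algorithm has no function corresponding to them.

Given a diagram and $t\in\mathbb Q^d$, we consider three questions.

- **Attain:** is $EU_\pi=t$ for some $\pi$?
- **Dominate:** is $EU_\pi\succeq t$ for some $\pi$?
- **Maximal:** is $t\in\max_\succeq\{EU_\pi:\text{policies }\pi\}$?

Completeness always refers to deterministic polynomial-time many-one reductions. We write $\mathrm D^{\mathrm{PP}}$ for the class of languages $\Lambda_1\setminus\Lambda_2$ with $\Lambda_1,\Lambda_2\in\mathrm{NP}^{\mathrm{PP}}$.

Torán [4] showed that $\mathrm{NP}^{\mathrm{PP}}$ consists of the languages defined by an existential quantifier, followed by a majority quantifier, followed by a polynomial-time predicate. Write the predicate as a circuit and add one uniquely determined variable for each gate. This gives the form we use.

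**Fact 1.** *Let $\Lambda\in\mathrm{NP}^{\mathrm{PP}}$. Given $k$, one can compute in time polynomial in $k$ a CNF formula $\varphi(\omega,y,z)$ and an integer $K\ge1$ such that, for all $\omega\in\{0,1\}^k$,*

$$\omega\in\Lambda\iff \exists y\ \ \#\{z:\varphi(\omega,y,z)\}\ge K.$$

### 2.2. The Coin Decision Problem

A *coin diagram* has independent binary chance variables $X_1,\dots,X_n$ with *biases* $p_i=P(X_i=1)$, followed by one binary decision that observes them all. The utility is $u$ if the decision is $1$ and $v$ otherwise. The width is zero. If $u$ and $v$ are incomparable, Algorithm 2 of [1] returns $\{u,v\}$.

A policy is an event $E\subseteq\{0,1\}^n$, namely the set of outcomes on which it chooses $1$. Its expected utility is $P(E)u+(1-P(E))v$. Equivalently, the set of expected utilities is $A_n$, where

$$A_0=\{u,v\},\qquad A_i=(p_i\times A_{i-1})+((1-p_i)\times A_{i-1}).$$

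If $(*4)$ held for sets, every $A_i$ would equal $A_0$.

**Definition 1** (fair event)**.** *An event is* fair *if its probability is $1/2$. The problem* **Fair Event** *asks whether independent coins with given rational biases have a fair event.*

**Example 1.** Take $u=(1,0)$ and $v=(0,1)$, as in [1, Section 7.1]. Then $(\frac12,\frac12)$ is a maximal value exactly when there is a fair event. With biases $\frac13,\frac14$, the outcomes have probabilities proportional to $6,3,2,1$, so there is one. With biases $\frac14,\frac14$ they are proportional to $9,3,3,1$, so there is none.

## 3. Product Functions and Congruences

It is convenient to begin with integer weights that may be zero or negative.

**Definition 2** (product function)**.** *A* product function *on $\{0,1\}^n$ has the form $W(x)=\prod_i a_i(x_i)$, and is specified by its integer* pairs *$(a_i(0),a_i(1))$. It is* primitive *if each pair has greatest common divisor $1$. We write $W(E)=\sum_{x\in E}W(x)$ and $S(W)=W(\{0,1\}^n)$.*

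If all entries are positive, then $W$ describes independent coins with biases $a_i(1)/(a_i(0)+a_i(1))$, and $P(E)=W(E)/S(W)$.

### 3.1. Systems of Equations

**Lemma 1.** *Let $\Lambda\in\mathrm{NP}^{\mathrm{PP}}$. From $k$ one can compute an integer $K$ and primitive product functions $W_1,\dots,W_m$ with non-negative entries on a common cube. From $\omega\in\{0,1\}^k$ one can then compute integers $t_1,\dots,t_m\in[0,K]$ such that*

$$\omega\in\Lambda\iff\exists E\ \forall j\ \ W_j(E)=t_j.$$

*Both computations take time polynomial in $k$.*

**Proof:** Take $\varphi$ and $K$ from Fact 1 and delete tautological clauses. Points of the cube are tuples $(s,\omega',y,z)$, where $s$ is one extra bit. Write $\#[\cdot]$ for the number of points of $E$ satisfying a condition. The equations are:

(a) $\#[s=0]=K$ and $\#[s=1]=1$;

(b) $\#[s=0,\ C\text{ is false}]=0$ for each clause $C$ of $\varphi(\omega',y,z)$;

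(c) $\#[s=0,\ \omega'_l=1]=K\omega_l$ for each $l$;

(d) $\#[s=0,\ y_l=1]+K\cdot\#[s=1,\ y_l=1]=K$ for each $l$.

Each left-hand side is $W(E)$ for a product function with pairs among $(1,1)$, $(1,0)$, $(0,1)$ and $(1,K)$. None of these functions depends on $\omega$.

Suppose $y$ witnesses $\omega\in\Lambda$. Let $E$ consist of $K$ points $(0,\omega,y,z)$ satisfying $\varphi$, and one point with $s=1$ whose $y$-part is the bitwise complement of $y$. Then (a)–(d) hold.

Conversely, suppose (a)–(d) hold. By (c), the $K$ points with $s=0$ all have $\omega'=\omega$. By (d), their $y$-parts all equal the complement of the $y$-part of the unique point with $s=1$. They therefore have distinct $z$-parts, and by (b) they satisfy $\varphi$. $\square$

To reach the target $1/2$ we make the equations homogeneous. Negative entries let us force half of the cube to act as a constant.

**Lemma 2.** *Given primitive product functions $W_1,\dots,W_m$ on $\{0,1\}^n$ with non-negative entries, and integers $t_1,\dots,t_m$, one can compute in polynomial time primitive product functions $W'_1,\dots,W'_{n+m}$ on $\{0,1\}^{n+1}$ such that*

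$$\exists E\ \forall j\ \ W_j(E)=t_j\iff\exists E'\ \forall j\ \ 2W'_j(E')=S(W'_j).$$

**Proof:** Write points as $(e,x)$ with $e\in\{0,1\}$. Let $\sigma$ be $1$ on $E'$ and $-1$ elsewhere. The equations on the right say that $\sum_{e,x}\sigma(e,x)W'_j(e,x)=0$.

For $1\le i\le n$, give $W'_i$ the pair $(0,1)$ at $e$, the pair $(1,1)$ at $x_1,\dots,x_{i-1}$, the pair $(1,-1)$ at $x_i$, and the pair $(1,0)$ at $x_{i+1},\dots,x_n$. Let $T_i$ be the sum of $\sigma(1,x)$ over all $x$ with $x_{i+1}=\dots=x_n=0$. The $i$th equation is $T_i=2T_{i-1}$.

Together these $n$ equations give $|T_n|=2^n$, so $\sigma(1,\cdot)$ is constant. Conversely, they hold whenever $\sigma(1,\cdot)$ is constant. Replacing $\sigma$ by $-\sigma$ preserves every homogeneous equation, so we may take the constant to be $1$.

Let $S_j=S(W_j)$, which is positive. Give $W'_{n+j}$ the pairs of $W_j$ at $x$. At $e$, give it the pair $(S_j,\ S_j-2t_j)$ divided by its greatest common divisor. With $E=\{x:\sigma(0,x)=1\}$, its equation is

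$$S_j\,(2W_j(E)-S_j)+(S_j-2t_j)\,S_j=0,$$

which is equivalent to $W_j(E)=t_j$. $\square$

### 3.2. A Single Congruence

**Lemma 3.** *Given primitive product functions $W_1,\dots,W_m$ on $\{0,1\}^n$ and an integer $B\ge1$, one can compute in polynomial time an odd integer $M>2B$ and a product function $W$ with entries in $[0,M-1]$ such that:*

*(i) $\gcd(a_i(0),a_i(1),M)=1$ for every pair of $W$;*

*(ii) from any integers $t_1,\dots,t_m\in[-B,B]$ one can compute in polynomial time an integer $\tau$ such that, for every $E$, $W(E)\equiv\tau\pmod M$ if and only if $W_j(E)=t_j$ for all $j$;*

*(iii) for every $E$, $2W(E)\equiv S(W)\pmod M$ if and only if $2W_j(E)=S(W_j)$ for all $j$.*

**Proof:** Increase $B$ so that $\sum_x|W_j(x)|\le B$ for all $j$. Each such sum is a product of $n$ known integers, so this takes polynomial time.

Put $M_j=1+2jB\,m!$ and $M=\prod_jM_j$. The $M_j$ are odd. They are pairwise coprime, because a prime dividing two of them would divide $2B\,m!$. By the Chinese remainder theorem, choose each entry of $W$ to agree modulo $M_j$ with the corresponding entry of $W_j$, for every $j$. Choose $\tau\equiv t_j\pmod{M_j}$ in the same way.

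Part (i) follows from primitivity. Also $W(E)\equiv W_j(E)\pmod{M_j}$ for every $E$. The integers $W_j(E)-t_j$ and $2W_j(E)-S(W_j)$ have absolute value at most $2B<M_j$, so each is divisible by $M_j$ only if it is zero. This gives (ii) and (iii). $\square$

## 4. Realizing a Congruence with Nearly Fair Coins

We now state the central lower bound.

**Theorem 1.** *Let $\Lambda\in\mathrm{NP}^{\mathrm{PP}}$, and let $\varepsilon>0$ be rational. The following can be done in time polynomial in $k$ and the bit length of $\varepsilon$.*

*(a) Given $\omega\in\{0,1\}^k$, construct independent coins with rational biases within $\varepsilon$ of $1/2$ that have a fair event if and only if $\omega\in\Lambda$.*

*(b) Given only $k$, construct independent coins with rational biases within $\varepsilon$ of $1/2$. Then, given $\omega\in\{0,1\}^k$, compute a rational $t_\omega$ that is the probability of an event if and only if $\omega\in\Lambda$.*

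To turn the congruence of Lemma 3 into an equation, we need extra outcomes that can supply the missing multiple of $M$. We cannot add outcomes individually, because each new coin multiplies all existing weights. Nor can we use coins of widely differing magnitudes, because they must be nearly fair. The next result meets both requirements.

**Proposition 1.** *Let $M\ge3$ be odd. Let $W$ be a product function on $\{0,1\}^n$ with entries in $[0,M-1]$ and $\gcd(a_i(0),a_i(1),M)=1$ for all $i$. One can compute in polynomial time a unit $\theta$ modulo $M$ and a product function $\widehat W$ with positive entries, on a larger cube, such that, with $\widehat S=S(\widehat W)$:*

*(i) every bias of $\widehat W$ is within $1/(4M)$ of $1/2$;*

*(ii) $\widehat S$ is even, $\widehat S>3M$, and $\widehat S\equiv\theta S(W)\pmod M$;*

*(iii) an integer $T\in[\widehat S/3,\,2\widehat S/3]$ is the $\widehat W$-weight of an event if and only if $T\equiv\theta W(E)\pmod M$ for some $E\subseteq\{0,1\}^n$.*

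### 4.1. Filling an Interval

The following lemma shows that a few coins with pair $(M+1,M)$ turn coverage of residues into coverage of an interval. The multiset $V$ may be exponentially large, since the number of coins depends only on the logarithm of its sum.

**Lemma 4.** *Let $M\ge3$. Let $V$ be a finite multiset of positive integers with sum $R$ and greatest common divisor $1$, whose subset sums meet every residue class modulo $M(M+1)$. Let $h$ be a positive integer with $(3/2)^h\ge(2h+2)R^2$. Let $V'$ be the multiset of numbers*

$$v\,(M+1)^{2h-|o|}M^{|o|}\qquad(v\in V,\ o\in\{0,1\}^{2h}),$$

*where $|o|$ is the number of ones in $o$, and let $R'$ be its sum. Then every integer $T\in[R'/4,\,3R'/4]$ is a subset sum of $V'$.*

**Proof:** Each $o$ gives a scaled *copy* of $V$, whose *level* is $|o|$. Put

$$g=(M(M+1))^h,\qquad \beta=R(M+1)^{2h},\qquad\rho=2h\beta+gR^2.$$

Every copy has total at most $\beta$, and $\beta\le(4/3)^hgR$. The hypothesis on $h$ implies $h\ge3$ and

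$$\rho+\beta\le(2h+2)(4/3)^hR^2g\le2^hg. \tag{1}$$

Also, by the inequality of arithmetic and geometric means,

$$R'=R(2M+1)^{2h}\ge4^hgR. \tag{2}$$

Reserve $2^h$ of the $\binom{2h}{h}$ copies of level $h$. Each of these is $V$ scaled by $g$. Also reserve one copy of each of the other $2h$ levels. By (1) and (2), the reserved copies have total at most $2^hgR+2h\beta\le2^{1-h}R'\le R'/4$, and $\rho\le R'/4$. We build $T$ in three steps.

*Step 1: approximate size.* The unreserved elements have total at least $T$, each is at most $\beta$, and $T-\rho\ge0$. Adding them one at a time, we find a subset whose sum $T_1$ satisfies

$$\rho\le T-T_1<\rho+\beta.$$

*Step 2: the residue modulo $g$.* For $0\le l<h$, the reserved copy of level $l$ is $V$ scaled by $M^l$ times a unit modulo $M$. Suppose we have matched $T-T_1$ modulo $M^l$. Since the subset sums of $V$ meet all residues modulo $M$, adding a subset of this copy matches it modulo $M^{l+1}$. Thus the reserved copies of levels $0,\dots,h-1$ give a sum congruent to $T-T_1$ modulo $M^h$. This sum is divisible by $(M+1)^h$.

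Symmetrically, the reserved copies of levels $2h,2h-1,\dots,h+1$ give a sum that is congruent to $T-T_1$ modulo $(M+1)^h$ and divisible by $M^h$. The total $T_2$ of the two sums satisfies

$$T_2\equiv T-T_1\pmod g,\qquad 0\le T_2\le2h\beta.$$

*Step 3: the remainder.* We have $T-T_1-T_2=gq$ for an integer $q$. By the definition of $\rho$ and by (1), $R^2\le q\le2^h$.

Fix $v_1\in V$. As $\gcd V=1$, every residue modulo $v_1$ is a sum of fewer than $v_1$ elements of $V$, with repetition allowed. Such a sum is at most $R^2$. Adding copies of $v_1$, we write $q$ as a sum of elements of $V$. This sum has at most $q\le2^h$ terms, so each term can be taken from a different reserved copy of level $h$. Together they contribute $gq$. $\square$

### 4.2. The Construction

**Proof of Proposition 1:** Put $Q=M(M+1)$, $H=M^2Q$ and $r=\lceil\log_2Q\rceil\ge4$. We use three groups of coins.

- *Main coins.* For $1\le i\le n$, take $(a_i(0)+H,\ a_i(1)+H)$ divided by its greatest common divisor. By hypothesis, this divisor is coprime to $M$. Call the resulting primitive product function $\widetilde W$.
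- *Residue coins.* For $0\le l<r$, take $(1+H,\ 2^lM+H)$ divided by its greatest common divisor $d_l$. Since $d_l$ divides $1+H$, it is coprime to $Q$. The pair therefore has the form $(b_l,Mc_l)$ with integers
$$b_l\equiv d_l^{-1},\qquad c_l\equiv2^ld_l^{-1}\pmod Q. \tag{3}$$
- *Filling coins.* Take $2h$ coins with pair $(M+1,M)$, where $h\ge3$ is chosen below.

*Parts (i) and (ii).* Before division, the entries of a main or residue pair are at least $H$ and differ by at most $MQ$. The bias is thus within $MQ/(4H)=1/(4M)$ of $1/2$. The filling coins satisfy the same bound, which proves (i).

Call the residue and filling coins *auxiliary*. An outcome in which some auxiliary coin shows $1$ has weight divisible by $M$. The outcome $(x,\mathbf 0)$, in which they all show $0$, has weight congruent to $\theta W(x)$. Here $\theta$ is the inverse modulo $M$ of the product of all the divisors removed above. Hence every event $F$ satisfies

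$$\widehat W(F)\equiv\theta\,W(\{x:(x,\mathbf 0)\in F\})\pmod M. \tag{4}$$

This gives the congruence in (ii) and the "only if" part of (iii). Residue coin $0$ has two odd entries, because $H$ is even and $M$ is odd. So $\widehat S$ is even. Also $\widehat S\ge(2M+1)^2>3M$.

*Applying Lemma 4.* For a non-zero outcome $\eta\in\{0,1\}^r$ of the residue coins, let $Mv(\eta)$ be its weight. Define the multiset

$$V=\{\widetilde W(x)\,v(\eta):x\in\{0,1\}^n,\ \eta\ne\mathbf 0\}.$$

If $\eta$ has a single $1$, in position $l$, then $v(\eta)\equiv2^l\prod_jd_j^{-1}\pmod Q$ by (3). As $2^r\ge Q$, subsets of these outcomes give every residue modulo $Q$. We may choose such a subset separately for each $x$, so the subset sums of $V$ include every integer combination of the numbers $\widetilde W(x)$ modulo $Q$. These numbers have greatest common divisor $1$, because $\widetilde W$ is primitive. So all residues modulo $Q$ occur.

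In particular, no prime factor of $M$ divides every element of $V$. A prime $p$ not dividing $M$ cannot divide both $M+H$ and $2M+H$, so $p\nmid Mc_l$ for some $l\in\{0,1\}$. Let that residue coin show $1$. For every other main or residue coin, choose a side whose entry is not divisible by $p$. The resulting element of $V$ is not divisible by $p$. Thus $\gcd V=1$.

The sum of $V$ is

$$R=\frac{S(\widetilde W)}{M}\Big(\prod_l(b_l+Mc_l)-\prod_lb_l\Big),$$

which is computable in polynomial time and does not depend on $h$. Take the least $h$ allowed by Lemma 4. Then $h=O(1+\log R)$, so the construction takes polynomial time. The multiset $V'$ of that lemma, multiplied by $M$, lists the weights of all outcomes in which some residue coin shows $1$.

*The "if" part of (iii).* Suppose $T\equiv\theta W(E)\pmod M$. By (ii), we may pass to $\widehat S-T$ and the complement of $E$ if necessary, so assume $\widehat S/3\le T\le\widehat S/2$.

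Every coin shows $0$ with probability at most $7/12$. There are at least four residue coins and at least ten auxiliary coins. Therefore

$$\tfrac78\widehat S\le MR'\le\widehat S,\qquad\widehat W(E\times\{\mathbf 0\})\le\tfrac1{12}\widehat S.$$

By (4), the number $(T-\widehat W(E\times\{\mathbf 0\}))/M$ is an integer. By these bounds it lies in $[R'/4,\,3R'/4]$, so it is a subset sum of $V'$ by Lemma 4. The corresponding outcomes are disjoint from $E\times\{\mathbf 0\}$, and together with it they form an event of weight $T$. $\square$

**Proof of Theorem 1:** (a) Apply Lemma 1, Lemma 2, Lemma 3 with $B\ge1/\varepsilon$, and Proposition 1, in that order. The biases are as required by Proposition 1(i).

A fair event is one of weight $\widehat S/2$. Since $2\theta$ is a unit modulo $M$, parts (ii) and (iii) of the proposition show that one exists if and only if $2W(E)\equiv S(W)\pmod M$ for some $E$. By Lemmas 3(iii), 2 and 1, this holds if and only if $\omega\in\Lambda$.

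(b) Apply Lemma 1, Lemma 3 with $B\ge\max(K,1/\varepsilon)$, and Proposition 1. The coins do not depend on $\omega$. Given $\omega$, compute the targets of Lemma 1 and the residue $\tau$ of Lemma 3(ii). Since $\widehat S>3M$, we can find an integer $T\in[\widehat S/3,2\widehat S/3]$ with $T\equiv\theta\tau\pmod M$. Put $t_\omega=T/\widehat S$. The claim follows from Proposition 1(iii). $\square$

## 5. Small Policies for Separable Diagrams

A policy table has exponential size, so a nondeterministic polynomial-time machine cannot guess it. For a matching upper bound we show that it can be replaced by a small circuit with exactly the same expected utility.

**Definition 3** (separable diagram)**.** *A diagram is* separable *if no chance variable has a decision as a parent, and each utility function involves at most one decision.*

Every diagram of width zero is separable.

**Theorem 2.** *Fix a bound on the width. In a separable diagram within this bound, with any number of objectives, the expected utility of every policy is also attained by a policy whose decision rules are Boolean circuits of size polynomial in the size of the diagram.*

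The proof uses an auxiliary fact about subset sums, proved in the Appendix. Let $M\ge2$ and $w_1,\dots,w_N\in\mathbb Z_M$. Call $z\in\{0,1\}^N$ *least* if no lexicographically smaller vector gives the same value of $\sum_iz_iw_i$. A *test* is one of the following functions of $i\in\{1,\dots,N\}$: the constant $-1$, or

$$f_{j,\xi}(i)=\mathbf 1[i>j]\,\sin(2\pi\xi w_i/M)\qquad(0\le j\le N,\ \xi\in\mathbb Z_M).$$

**Proposition 2.** *Let $z$ be least, and let $k=\lceil\log_2M\rceil$. There is an average $f$ of $O(k^2\log(N+1))$ tests such that $(2z_i-1)f(i)\ge1/(120k)$ for all but at most $180k^2$ indices $i$.*

**Proof of Theorem 2:** Let $\mathbf O_j$ be the set of chance variables observed by decision $D_j$. Earlier decisions are determined by these observations, so a policy amounts to a collection of maps $g_j:\Omega(\mathbf O_j)\to\Omega(D_j)$. By separability,

$$EU_\pi=u_0+\sum_j\ \sum_{x\in\Omega(\mathbf O_j)}u_j(x,g_j(x)). \tag{5}$$

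Here $u_0$ is the expectation of the utility functions involving no decision. The vector $u_j(x,c)$ is the expectation of $\mathbf 1[\mathbf O_j=x]$ times the sum of the utility functions involving $D_j$, with $D_j$ set to $c$. At bounded width, ordinary variable elimination computes $u_0$ and any given $u_j(x,c)$ in polynomial time.

Let $\Delta$ be the product of all denominators in the input, so that each $\Delta u_j(x,c)$ is an integer vector. There is an integer $B\ge1$ of polynomial bit length such that $\Delta\sum_xu_j(x,g(x))\in[-B,B]^d$ for all $j$ and all maps $g$. Put $M=(2B+1)^d$ and

$$\mathrm{enc}(u)=\sum_{l=1}^d(\Delta u)_l\,(2B+1)^{l-1}\bmod M.$$

This map is additive, and it is injective on vectors $u$ with $\Delta u\in\{-B,\dots,B\}^d$.

Fix $j$. Order $\Omega(\mathbf O_j)$ lexicographically and $\Omega(D_j)$ arbitrarily. Replace $g_j$ by the lexicographically least map $g$ that makes the same contribution to (5).

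For two values $c<c'$ of $D_j$, list in order the observations $x$ with $g(x)\in\{c,c'\}$. For these $x$, put

$$z_x=\mathbf 1[g(x)=c'],\qquad w_x=\mathrm{enc}\big(u_j(x,c')-u_j(x,c)\big).$$

Then $z$ is least. Otherwise, changing $g$ between $c$ and $c'$ on this list would give a smaller map with the same encoded contribution, and hence the same contribution.

If the list is non-empty, Proposition 2 gives a polynomial-size circuit $C_{c,c'}$ that always outputs $c$ or $c'$, and outputs $g(x)$ for every $x$ on the list. The circuit stores the exceptional observations with their values. For any other $x$, it computes $w_x$, evaluates $f$ to within $1/(240k)$, and takes the sign. Each condition $i>j$ in a test is either always true or a comparison of $x$ with one stored observation, so the circuit never needs to recognize the list. If the list is empty, let $C_{c,c'}$ output $c$.

For every $x$, the value $g(x)$ wins all the pairwise comparisons in which it takes part, and no other value does. So the circuits $C_{c,c'}$ together compute $g$. $\square$

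## 6. The Complexity of Exact Queries

**Theorem 3.** *Fix any bound on the width, including zero. For separable diagrams within this bound, under the Pareto order:*

*(i)* **Attain** *and* **Dominate** *are $\mathrm{NP}^{\mathrm{PP}}$-complete;*

*(ii)* **Maximal** *is $\mathrm D^{\mathrm{PP}}$-complete.*

*The upper bounds allow the number of objectives to be part of the input. For every fixed $\varepsilon>0$, the lower bounds hold at width zero with two objectives and binary variables, with all biases within $\varepsilon$ of $1/2$. They use one decision in (i) and two in (ii).*

**Proof:** *Upper bounds.* By Theorem 2 it suffices to guess polynomial-size circuits for the decision rules, reading any invalid output as a default value. By (5), each coordinate of $\Delta\cdot EU_\pi$ is a sum of exponentially many polynomial-time computable integers. It is therefore a difference of two $\#\mathrm P$ functions, and can be computed exactly with a $\mathrm{PP}$ oracle.

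Thus the existence of a policy with $EU_\pi=t$, with $EU_\pi\succeq t$, or with $EU_\pi\succ t$ can each be decided in $\mathrm{NP}^{\mathrm{PP}}$. The vector $t$ is maximal exactly when the first holds and the third fails.

*Lower bound in (i).* Use the coin diagram on the coins of Theorem 1(a), with $u=(1,0)$, $v=(0,1)$ and $t=(\frac12,\frac12)$. The expected utilities are the vectors $(P(E),1-P(E))$. Such a vector equals $t$, or dominates it, exactly when $E$ is fair.

*Lower bound in (ii).* Let $\Lambda_1,\Lambda_2\in\mathrm{NP}^{\mathrm{PP}}$. Apply Theorem 1(b) to the language $\{1\omega:\omega\in\Lambda_1\}\cup\{0\omega:\omega\in\Lambda_2\}$. Given $\omega$, we obtain coins and rationals $\alpha_1,\alpha_2$ such that $\alpha_i$ is the probability of an event if and only if $\omega\in\Lambda_i$. These rationals, and all event probabilities, are multiples of $1/\widehat S$. Put $\delta=1/(2\widehat S)$.

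Form the coin diagram with $u=(1,0)$ and $v=(0,1)$. Add an initial binary decision that observes nothing and has the two utilities

$$(0,0)\qquad\text{and}\qquad(\alpha_1-\alpha_2+\delta,\ \alpha_2-\alpha_1+\delta).$$

Let $t=(\alpha_1,1-\alpha_1)$. Under the first option, expected utilities have coordinate sum $1$. None strictly dominates $t$, and one equals $t$ if and only if $\omega\in\Lambda_1$.

Under the second option, they have coordinate sum $1+2\delta$, so none equals $t$. The value given by an event $E$ dominates $t$ if and only if $|P(E)-\alpha_2|\le\delta$, that is, $P(E)=\alpha_2$. Hence $t$ is maximal if and only if $\omega\in\Lambda_1\setminus\Lambda_2$. $\square$

The difficulty is not specific to the Pareto order. One incomparable pair is enough.

**Corollary 1.** **Fair Event** *is $\mathrm{NP}^{\mathrm{PP}}$-complete, even if all biases are within a fixed $\varepsilon>0$ of $1/2$.*

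*Moreover, let $u$ and $v$ be fixed incomparable elements of a real vector space whose partial order is respected by addition and non-negative scaling. Then it is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether $(u+v)/2$ is a maximal expected utility of a coin diagram with utilities $u$ and $v$.*

**Proof:** The first claim follows from Theorem 1(a) and the upper bound for **Attain**.

For the second, two events of different probabilities give expected utilities that differ by a non-zero multiple of $u-v$, and so are incomparable. Every attained value is therefore maximal, and $(u+v)/2$ is attained exactly when there is a fair event. $\square$

This covers multi-objective utility with any cone of trade-offs that leaves two values incomparable. It also covers the interval utilities of [1, Section 3.2.1], by taking $u=\langle0,3\rangle$ and $v=\langle1,2\rangle$.

Finally, we consider algorithms that may take any amount of time but must return a usable description of the maximal set.

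**Corollary 2.** *Suppose that each coin diagram with utilities $(1,0)$ and $(0,1)$ can be assigned a string of polynomial length, such that one polynomial-time algorithm, given the string and a rational vector, decides whether the vector is a maximal expected utility. Then $\mathrm{NP}^{\mathrm{PP}}\subseteq\mathrm{P/poly}$.*

**Proof:** Let $\Lambda\in\mathrm{NP}^{\mathrm{PP}}$. As advice for length $k$, use the string assigned to the diagram on the coins of Theorem 1(b). On input $\omega$, compute $t_\omega$ and query $(t_\omega,1-t_\omega)$. $\square$

## 7. Related Work

The failure of $(*4)$ for sets, and its repair by convex closure, are due to Wilson and Marinescu [1]. They illustrate the failure with what is, in our terms, one fair coin. Marinescu, Razak and Wilson [5] apply the framework to multi-objective diagrams and compute $\epsilon$-coverings. Neither paper determines the complexity of exact queries.

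The closest lower bounds are for deterministic policies in multi-objective Markov decision processes. Chatterjee, Majumdar and Henzinger [6] and Delgrange et al. [7] prove NP-completeness for pure stationary policies. The Subset Sum reduction in [7] uses a single random transition, and so it also gives NP-hardness at width zero with one many-valued chance variable. McMahan [8] gives approximation schemes for deterministic policies under one constraint. These are consistent with our results, which concern exact values.

The class $\mathrm{NP}^{\mathrm{PP}}$ arises in MAP inference [3] and in strategy selection for limited-memory influence diagrams with explicitly tabulated strategies [9]. In both cases, bounding the width brings the problem into NP. Here the counting comes from the exponentially many observations on which a policy can act, and it persists at width zero.

Several ingredients have precedents. Calders [10] obtained PP-hardness by prescribing frequencies for a set of Boolean vectors with bounded duplication, and Lemma 1 adds an existential quantifier to that idea. Packing coordinatewise products by the Chinese remainder theorem was used by Yang [11] for integer circuits. The use of equally likely outcomes of identical biased coins in Lemma 4 goes back to von Neumann [12].

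It is known that dense Subset Sum instances attain all central targets apart from divisibility obstacles [13]. Those results need the number of items to be polynomially related to the largest item, which fails for our weights. Proposition 1 relies on the product structure instead, and lets us choose the obstacle.

Kane's logarithmic-space algorithm for unary Subset Sum [14], applied to the implicit list of outcomes, places **Fair Event** in PSPACE. The question of short certificates for Subset Sum was raised by Włodarczyk [15], and Proposition 2 supplies a certificate of that kind. We use it only as a tool for the upper bound and claim no priority for it. Its last step is the standard passage from weak correlation to a short majority vote [16, 17].

## 8. Conclusion

The equivalence in the main theorem of [1] hides a large gap in complexity. On coin diagrams with two incomparable utility vectors, an equivalent set has two elements and is found immediately. Deciding whether their midpoint belongs to the exact maximal set is $\mathrm{NP}^{\mathrm{PP}}$-complete. So no method for exact membership runs in polynomial time at fixed width unless $\mathrm P=\mathrm{PP}$.

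Our lower bounds use probabilities with polynomially many bits, and we do not determine the complexity when numerators and denominators are written in unary. The upper bounds are proved only for separable diagrams of bounded width. All the results concern real-valued probabilities, and do not apply to the order of magnitude calculus of [1].

## Appendix: Proving Proposition 2

We keep the notation of Proposition 2, and put $y_i=2z_i-1$, $\lambda=3k$ and $\gamma=1/(30k)$. Thus $\lambda\gamma=1/10$ and $\gamma\le1/30$.

**Lemma 5.** *Let $z$ be least. For every probability vector $\mu$ on $\{1,\dots,N\}$, either $\lambda\mu_j\ge\gamma$ for some $j$, or $\sum_i\mu_iy_if(i)\ge\gamma$ for some test $f$.*

**Proof:** Suppose neither holds. Put $\delta_i=\lambda\mu_i<\gamma$ and $v_i=-y_iw_i$, so that flipping $z_i$ changes the subset sum by $v_i$. Let $B_1,\dots,B_N$ be independent Bernoulli variables with means $\delta_i$. For $0\le j\le N$ define

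$$Z_j=\sum_{i>j}B_iv_i\in\mathbb Z_M,\qquad P_j=\Pr(Z_j=0).$$

Write $e(a)=\exp(2\pi\sqrt{-1}\,a/M)$. The characteristic function of $Z_j$ is

$$F_j(\xi)=\mathbb E\,e(\xi Z_j)=\prod_{i>j}(1+\zeta_i),\qquad\zeta_i=\delta_i\big(e(\xi v_i)-1\big).$$

The assumption on the tests $f_{j,\xi}$ and $f_{j,-\xi}$ gives $|\sum_{i>j}\operatorname{Im}\zeta_i|<\lambda\gamma=1/10$. Since $|\zeta_i|\le2\delta_i\le1/2$, we have $|\log(1+\zeta_i)-\zeta_i|\le|\zeta_i|^2$. Also $\sum_i|\zeta_i|^2\le4\gamma\lambda=2/5$. So the argument of $F_j(\xi)$ is at most $1/2$ in absolute value, and

$$\operatorname{Re}F_j(\xi)\ge\tfrac78|F_j(\xi)|\qquad\text{for all }j\text{ and }\xi.$$

By Fourier inversion, $P_j=\frac1M\sum_\xi\operatorname{Re}F_j(\xi)$, and every point probability of $Z_j$ is at most $\frac1M\sum_\xi|F_j(\xi)|$. As $F_j(0)=1$, it follows that

$$P_j\ge\frac1M,\qquad\Pr(Z_j=a)\le\tfrac87P_j\quad\text{for all }a\in\mathbb Z_M. \tag{6}$$

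Conditioning on $B_i$ gives

$$P_{i-1}=(1-\delta_i)P_i+\delta_i\Pr(Z_i=-v_i).$$

If $z_i=1$, the last probability is zero. Otherwise, flipping $z_i$ and some later coordinates would give a smaller vector with the same sum. So in this case $P_{i-1}=(1-\delta_i)P_i$. If $z_i=0$, then (6) gives $P_{i-1}\le(1+\delta_i/7)P_i$.

Let $\alpha=\sum_{i:z_i=1}\mu_i$. The assumption on the constant test gives $1-2\alpha<\gamma$, so $\alpha>9/20$. Since $P_N=1$,

$$P_0\le\exp\Big(-\lambda\Big(\alpha-\frac{1-\alpha}7\Big)\Big)<\exp(-\lambda/3)=\exp(-k)<\frac1M.$$

This contradicts (6). $\square$

**Proof of Proposition 2:** Consider a finite zero-sum game in which the minimizer chooses an index $i$. The maximizer chooses either a test $f$, with payoff $y_if(i)$, or an index $j$, with payoff $\lambda\,\mathbf 1[i=j]$. By Lemma 5 and the minimax theorem, the maximizer has a mixed strategy $\nu$ with expected payoff at least $\gamma$ against every $i$.

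Call $j$ *exceptional* if $\lambda\nu(j)>\gamma/2$. There are at most $2\lambda/\gamma=180k^2$ exceptional indices. Move all the mass that $\nu$ puts on indices to the zero test $f_{0,0}$. For every non-exceptional $i$, a test $f$ drawn from the resulting distribution satisfies $\mathbb E[y_if(i)]\ge\gamma/2$.

Draw $\lceil32\gamma^{-2}\ln(N+1)\rceil$ tests independently. Tests take values in $[-1,1]$. By Hoeffding's inequality, for each non-exceptional $i$ the average of $y_if(i)$ is below $\gamma/4$ with probability at most $1/(N+1)$. By the union bound, some choice of tests has average at least $\gamma/4=1/(120k)$ at every non-exceptional index. $\square$
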